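# Exponential Precision and Computational Hardness in Proper Learning of Tensor Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether tensor rings, also known as matrix product states with periodic boundary, can be learned properly. For tensor trains and tree tensor networks of constant rank, proper agnostic learning to constant accuracy takes time polynomial in the order $n$. The periodic case was left open. We show that it requires exponential time whenever the cores are output as rational or floating-point numbers. The bound is unconditional and holds without noise. We construct a tensor ring of constant rank such that every ring of that rank within a constant distance has an entry needing $2^{\Omega(n)}$ significant bits. A matching $2^{O(n)}$ upper bound holds for every ring. At accuracy of order $n^{-1/2}$ we also prove NP-hardness, which covers symbolic outputs and the problem of estimating the best approximation error.

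## 1 Introduction

Low-rank tensor formats are a standard way to describe functions of many variables with few parameters. The tensor train, or open-boundary matrix product state, is the best understood of them (see, e.g., Oseledets, 2011). Closing the train into a loop gives the tensor ring, which is used in tensor completion, neural network compression and many-body physics. See, e.g., Zhao et al. (2016) and Wang et al. (2018). A ring of rank $D$ can be rewritten as a train, but the rank may grow to $D^2$. One would therefore like to learn rings *properly*, that is, to return a ring of the same rank.

For networks without loops, proper learning is well understood. Successive singular value decompositions give a quasi-optimal train of prescribed rank, and a quantum state that is exactly a train can be learned in polynomial time (Cramer et al., 2010). In the agnostic setting, Bakshi et al. (2025) gave a proper learner for product states. Cedillo Vayson de Pradenne and Cotler (2026) recently obtained proper agnostic learners for trains and bounded-degree trees. For rings their method returns a train of rank $D^2$, and they leave proper learning unresolved.

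The set of rings is known not to be closed, so cores can diverge as the error tends to zero (Landsberg, Qi and Ye, 2012; Barthel, Lu and Friesecke, 2022). The least-squares objective also has spurious local minima (Chen, Li and Lu, 2020). Neither fact excludes an efficient learner at fixed accuracy.

We make two contributions. First, we answer the question negatively for numerical outputs. At constant rank and constant accuracy, every proper learner must output exponentially many bits, even if exponents are free. Second, we prove that approximating an explicit constant-rank train by a constant-rank ring is NP-hard at inverse-polynomial accuracy, even when the optimal error is zero.

Both results come from a rigidity lemma. It shows that any accurate ring for a suitable tensor encodes an approximate solution to a geometric construction of our choice. Several other ingredients are classical:

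- Our tensors are monomial degenerations in the sense of Strassen (1987). See Christandl et al. (2020) for degenerations of tensor networks.
- Prefix and suffix bases are standard in spectral learning of weighted automata (see, e.g., Balle et al., 2014).
- Our edge colors are the "types" of Develin and Sturmfels (2004). Recovering an incidence pattern from a low-rank matrix by passing to a residue field follows Develin, Santos and Sturmfels (2005).
- Ruler constructions were used to force irrational coordinates by MacLane (1936), and exponential storage by Goodman, Pollack and Sturmfels (1989).

Section 2 defines the problem and Section 3 states the results. Section 4 describes the construction, and Section 5 contains the proofs.

## 2 Methodology

### 2.1 Background on tensor rings

Cores of rank $D$ are matrices $A_j^s\in\mathbb C^{D\times D}$, indexed by sites $1\le j\le n$ and bits $s\in\{0,1\}$. They define the tensor
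$$\Psi(A)(s_1\dots s_n)=\operatorname{tr}(A_1^{s_1}\cdots A_n^{s_n}).$$
Let $\mathrm{TR}_n(D)$ be the set of nonzero tensors of this form. A tensor train is defined likewise, with row vectors at the first site and column vectors at the last. For a word $w$ on consecutive sites, $A_w$ is the corresponding product of cores.

We use Euclidean norms for tensors and operator norms for matrices, and write
$$\operatorname{dist}(\phi,\psi)=\min_{\lambda\in\mathbb C}\frac{\|\phi-\lambda\psi\|}{\|\phi\|},\qquad \operatorname{cond}(A)=\frac{\prod_j\max_s\|A_j^s\|}{\|\Psi(A)\|}.$$
The first quantity is the trace distance between the normalized states, so it is a metric on rays. Throughout, $D$ is fixed and the constants in $O(\cdot)$ depend only on $D$.

### 2.2 Proper learning and number formats

A *proper learner* receives copies of a state $\psi^\star\in\mathrm{TR}_n(D)$. With probability at least $2/3$, it outputs cores of rank $D$ with $\operatorname{dist}(\psi^\star,\Psi(A))\le\epsilon$. A proper *agnostic* learner receives an arbitrary state and must nearly maximize the fidelity over $\mathrm{TR}_n(D)$. With additive fidelity error $\epsilon^2$, it is in particular a proper learner.

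A real number has *precision* $b\ge1$ if it equals $(r/s)2^e$ for integers $r,s,e$ with $|r|,|s|\le2^b$. The exponent $e$ is unrestricted. A complex number has precision $b$ if both its parts do. This covers rational, fixed-point and floating-point numbers.

A number format is *readable* if the sign of any fixed integer polynomial in the real and imaginary parts of its numbers can be computed in polynomial time.

## 3 Main Results

### 3.1 Constant accuracy

**Theorem 3.1.** *There is an absolute constant $D_0$ such that, for each $D\ge D_0$, the following holds with some $\epsilon_0,c_0>0$ and all large $n$. There is $\psi^\star\in\mathrm{TR}_n(D)$ with real cores such that any cores $A$ of rank $D$ with $\operatorname{dist}(\psi^\star,\Psi(A))\le\epsilon_0$ satisfy:*

1. $\operatorname{cond}(A)\ge\exp(2^{c_0n})$;
2. *if all entries of $A$ have precision $b$, then $b\ge2^{c_0n}$.*

An algorithm must write down its output, so the following is immediate.

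**Corollary 3.2.** *For $D\ge D_0$ and sufficiently small constant error, every proper learner with rational or floating-point output takes time $2^{\Omega(n)}$. The same holds for proper agnostic learners.*

The bound does not depend on how the target is observed. It applies equally to tensor regression and tensor completion, with any sample size. It is sharp up to the constant in the exponent.

**Proposition 3.3.** *For $0<\epsilon\le1/2$, every element of $\mathrm{TR}_n(D)$ is within distance $\epsilon$ of a rank-$D$ ring whose entries have rational real and imaginary parts with $2^{O(n)}\log(1/\epsilon)$ bits.*

### 3.2 Inverse-polynomial accuracy

**Theorem 3.4.** *For each $D\ge20$ there is $c_1>0$ such that the following hold.*

1. *Given a train $\phi$ of rank at most $2D^2$ with rational entries, it is NP-hard to decide whether $\inf_{\psi\in\mathrm{TR}_n(D)}\operatorname{dist}(\phi,\psi)$ is zero or at least $c_1/\sqrt n$.*
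2. *Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no proper learner runs in time $\operatorname{poly}(n,1/\epsilon)$ with output in a readable format.*

### 3.3 Comparison to tensor trains

Trains have orthogonal cores, so $O(\log(n/\epsilon))$ bits per entry suffice. Their optimal approximation error can be estimated within a factor $\sqrt{n-1}$ in polynomial time. For rings, Theorem 3.4 excludes every multiplicative factor unless $\mathrm P=\mathrm{NP}$.

Bakshi et al. (2025) proved hardness at inverse-polynomial accuracy for agnostic learning of product states. Our hardness holds in the realizable case, which is easy for product states and trains.

We do not treat outputs of rank strictly between $D$ and $D^2$. Nor do we rule out constant-accuracy learners whose outputs are symbolic expressions or exact real numbers.

## 4 Specific tensor ring structure

### 4.1 Diagrams and drawings

A *letter* is a group of $\lceil\log_2D\rceil$ sites encoding an element of $[D]$. A *station* consists of three consecutive letters. Arrange stations $0,1,\dots,L$ around the ring, with two binary *flag* sites between stations $i$ and $i+1$ for $1\le i<L$. Extra sites fixed to zero may be inserted after station $0$ to adjust $n$.

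Letters at station $0$ are called *sources*, and the others are called *lanes*. Fix a set of *colors* $\mathbb Z_q$, with $3\le q\le D$, and a surjection $\chi$ from sources to colors.

**Definition 1.** A *diagram* has a layer of edges $u\to v$ from the lanes of station $i$ to those of station $i+1$, for each $1\le i<L$. An edge has a nonempty set of colors, a weight in $[-1,1]$, and a flag, which is $0$ unless stated otherwise. There is at most one edge with given endpoints and flag.

A word is *well formed* if each station repeats one letter three times and the two flags in each layer agree. It then specifies a source $a$ and a path through stations $1,\dots,L$. If every edge of this path exists and has color $\chi(a)$, the *tensor of the diagram*, $\phi$, assigns the word the product of the edge weights. All other entries of $\phi$ are zero.

**Definition 2.** A *drawing* assigns a point $p_i(u)\in\mathbb Z^q$ to each lane at each station $i\ge1$, so that each edge $u\to v$ in layer $i$ has color set
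$$\operatorname*{argmin}_c\,\big(p_i(u)-p_{i+1}(v)\big)_c .$$

Put $\eta=1/\lceil\sqrt L\rceil$. Our diagrams follow these conventions.

- There are $q$ *anchor* lanes $h_c$. In every layer, each has a loop of weight $1$ with all colors.
- There are at most two *memory* lanes, each with a loop of weight $1$ in every layer. Each color is either present on all loops of such a lane, or absent at least once in any four consecutive layers.
- The remaining lanes are *work* lanes, one of which is called $o$. A work lane has a loop of weight $1/D$ with all colors, except in layers where we *release* it.
- A pair $(c,u)$ is *resident* if $u$ has a loop of weight $1$ with color $c$ in every layer. For every other pair, each layer has an *entry edge* $h_c\to u$ of weight $1$ and an *exit edge* $u\to h_{c+1}$ of weight $\eta$. Both have color set $\{c\}$.
- Every further edge with flag $0$ goes from a non-anchor lane to a work lane and has weight $1/D$.

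We always draw $h_c$ with coordinate $c+j$ equal to $j\Lambda$, for $0\le j<q$. When $\Lambda$ is large, edges from $h_c$ to non-anchors and from non-anchors to $h_{c+1}$ then have color set $\{c\}$. So only the other lanes need to be drawn.

One kind of layer imposes a rank constraint.

**Definition 3.** Let $G=(G_{cl})$ have entries in $[-1,1]$ and rows indexed by some of the colors. A *narrow layer* of width $k$ with matrix $G$ uses $k$ *spare* work lanes and one *marker* work lane $v_l$ for each column. The spare lanes are released, and every other lane has a loop with all colors. Apart from entry and exit edges, the only further edges are:

- an edge with all colors from $o$ to each spare lane;
- an edge $h_c\to v_l$ with flag $1$, color set $\{c\}$ and weight $G_{cl}$, whenever $G_{cl}\ne0$.

A drawing is *admissible* if, at each narrow layer $i$, the spare lanes and $o$ are at the origin and the matrix $(G_{cl}\,t^{p_{i+1}(v_l)_c})$ has rank at most $k$ for all $t>0$.

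**Lemma 4.1.** *We have $1\le\|\phi\|=O(1)$. If the diagram has an admissible drawing, then $\phi$ is a limit of rank-$D$ rings with real cores.*

### 4.2 Rigidity

We now prove a converse to Lemma 4.1. Fix $2\le i\le L-1$. Write words cyclically as $s\,\pi\,s'\sigma$, where $s$ and $s'$ are the middle letters of stations $0$ and $i$.

For each source $a$ and lane $u$ we choose a path with flags $0$. Let $c=\chi(a)$. If $(c,u)$ is resident, the path stays in $u$. Otherwise it stays in $h_c$ before station $i$, visits $u$ at station $i$, and stays in $h_{c+1}$ afterwards. Write its word as $a\,\pi_{a,u}\,u\,\sigma_{a,u}$. Its weight $\omega_{a,u}$ is $1$ in the first case and $\eta$ in the second. By Definition 1,
$$\phi(s\,\pi_{a,u}\,s'\sigma_{a',v})=\omega_{a',v}\,\mathbf 1[s=a=a',\ s'=u=v].\tag{1}$$

**Definition 4.** Station $i$ is *accurate* for $\psi=\Psi(A)$ if, for all $a,u$, we have $|\psi-\phi|\le\delta\,\omega_{a,u}$ on every word ending in $\sigma_{a,u}$. Here $\delta$ is a small constant depending on $D$.

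A *passage* $w$ from lane $u$ at station $i$ to lane $v$ at station $i'>i$ is a word on the sites strictly between the two middle letters, beginning with $u$ and ending with $v$. Let $W^c(w)$ be the product of its weights if it spells a path all of whose edges have color $c$, and zero otherwise.

**Lemma 4.2.** *For small enough $\delta$, there are numbers $N_i(c,u)>0$ at the accurate stations, and scalars $\tau(w)$ for the passages between them, with the following properties.*

*(a) For every color $c$, regardless of the length of the passage,*
$$|\tau(w)|\,\frac{N_{i'}(c,v)}{N_i(c,u)}=|W^c(w)|+O(\delta).$$

*(b) For adjacent accurate stations, the matrix $\tau(uff'v)$, with rows $(u,f)$ and columns $(f',v)$, has rank at most $D$.*

*(c) Call the core entries at these two stations and their intervening flags the local entries. Up to nonzero factors depending only on $u$ or only on $v$, the matrix in (b) is one of finitely many fixed rational functions of the local entries and $2D$ eigenvalues. Each of these is the unique eigenvalue within $1/2$ of $1$ of a $D\times D$ matrix that is a fixed rational function of the local entries.*

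*(d) The ratio of any two numbers $N_i(c,u)$ at one station is $O(\sqrt L\,\|\psi\|\operatorname{cond}(A))$.*

The vectors $\hat p_i(u)=(\log N_i(c,u))_c$ form an approximate drawing. Consider a path between accurate stations with weight at least $1/D$ and a nonempty set $C$ of common colors. Put $\Delta=\hat p_i(u)-\hat p_{i'}(v)$. For any prescribed constant $\Gamma$ and small enough $\delta$, part (a) gives
$$|\Delta_c-\Delta_{c'}|\le1\quad(c,c'\in C),\qquad \Delta_{c'}\ge\Delta_c+\Gamma\quad(c\in C,\ c'\notin C).\tag{2}$$
The $O(1)$ terms below do not depend on $\Gamma$, and we choose $\Gamma$ large compared with them.

**Lemma 4.3.** *Suppose both stations of a narrow layer $i$ of width $k$ are accurate. Then a fixed Schur complement $H$ in the matrix of Lemma 4.2(b) has rank at most $k$ and satisfies*
$$|H_{cl}|=\big(|G_{cl}|+O(\delta)\big)\,\frac{N_i(c,h_c)}{N_{i+1}(c,v_l)}.$$

### 4.3 Arithmetic

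We identify the plane point $(x,y)$ with $(0,x,y,0,\dots,0)\in\mathbb Z^q$. In an approximate drawing, let $\hat x$ and $\hat y$ be the coordinates of colors $1$ and $2$, each minus the coordinate of color $0$. Put $\operatorname{val}(u)=\hat x(u)-\hat x(o)$. By (2), a loop with all colors changes $\hat x$ and $\hat y$ by at most $1$.

An *adder* for $R_1+R_2=R_3$ is a set of edges in one layer, among work lanes that are not released there. We allow $R_1=R_2$. It uses two helper lanes $g_1,g_2$ and an optional marker $v$. For $\alpha,\beta>0$, its drawing is
$$o=(0,0),\quad R_1=(\alpha,0),\quad R_2=(\beta,0),\quad R_3=(\alpha+\beta,0),$$
$$g_1=(\beta,\beta),\quad g_2=(\alpha+\beta,\beta),\quad v=(\alpha,\beta).$$
The edges are listed below. Their colors do not depend on $\alpha$ or $\beta$.

| Edges | Colors among $0,1,2$ | Quantity preserved |
|---|---|---|
| $R_1\to o,\ g_2\to g_1,\ g_2\to v$ | $0,2$ | $y$ |
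| $g_1\to R_2,\ g_2\to R_3,\ v\to R_1$ | $0,1$ | $x$ |
| $o\to g_1,\ R_1\to g_2$ | $1,2$ | $x-y$ |

Suppose both stations are accurate, and measure positions relative to $o$. Up to $O(1)$, (2) gives $\hat y(R_1)=0$ and $\hat y(g_2)=\hat y(g_1)=\hat x(g_1)=\hat x(R_2)$. It also gives $\hat x(R_3)=\hat x(g_2)=\hat x(R_1)+\hat y(g_2)$. The edge $R_1\to o$ lacks color $1$. Therefore
$$\operatorname{val}(R_3)=\operatorname{val}(R_1)+\operatorname{val}(R_2)+O(1),\qquad \operatorname{val}(R_1)\ge\Gamma-O(1).\tag{3}$$
The marker lies within $O(1)$ of $(\operatorname{val}(R_1),\operatorname{val}(R_2))$, relative to $o$.

We also need a classical consequence of von Staudt's constructions.

**Lemma 4.4.** *For every integer $P\ge2$ there is a real matrix $G$ of rank $3$, with $O(\log P)$ rows and columns and no zero in its first row or column, with the following property. If a matrix of rank at most $3$ over a field of characteristic zero has the same zero pattern as $G$, then the field contains a root of $x^P-2$.*

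## 5 Proofs

### 5.1 Proofs of results in Section 4

#### 5.1.1 Proof of Lemma 4.1

A path staying in an anchor has weight $1$, so $\|\phi\|\ge1$.

For the upper bound, fix a color $c$. A path leaves the resident lanes at most once, because it can return only to $h_{c+1}$, where it must stay. During this excursion it spends $O(1)$ steps in a memory lane. Each step among work lanes multiplies the total squared weight by at most $D\cdot D^{-2}\le1/2$. Excursions that exit thus contribute $O(L\eta^2)=O(1)$ to $\|\phi\|^2$. Those that reach station $L$ contribute a convergent geometric series.

Now take an admissible drawing and $t>0$. For an edge $u\to v$ in layer $i$ with flag $f$ and weight $\omega$, set
$$T_i^f(u,v)=\omega\,t^{-\min_c(p_i(u)-p_{i+1}(v))_c}.$$
Set all other entries to zero. We claim that $\operatorname{diag}(T_i^0,T_i^1)$ has rank at most $D$. In an ordinary layer, $T_i^1=0$. In a narrow layer, $T_i^1$ has rank at most $k$, and the $k$ spare columns of $T_i^0$ equal column $o$. This proves the claim, and a factorization through $\mathbb R^D$ gives the cores of the two flag sites.

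For a letter $u$ use the projection $e_ue_u^\top$. It is a product of diagonal cores, one for each bit. Absorb the matrices $T_0(a,v)=t^{p_1(v)_{\chi(a)}}$ and $T_L(v,a)=t^{-p_L(v)_{\chi(a)}}$ into the cores at the two ends of station $0$.

A path $u_1,\dots,u_L$ whose source has color $c$ now has amplitude equal to its weight times $t^E$, where
$$E=\sum_{i=1}^{L-1}\Big[\big(p_i(u_i)-p_{i+1}(u_{i+1})\big)_c-\min_{c'}\big(p_i(u_i)-p_{i+1}(u_{i+1})\big)_{c'}\Big].$$
This is nonnegative, and it vanishes exactly when every edge has color $c$. So the rings converge to $\phi$ as $t\to0$. ∎

#### 5.1.2 Proof of Lemma 4.2

Let $M_i^s$ be the product of cores for the middle letter $s$ of station $i$, and put $S_i=\sum_{s\in[D]}M_i^s$. At an accurate station define
$$\kappa_i(Z)=\Big(\omega_{a,u}^{-1}\operatorname{tr}(ZA_{\sigma_{a,u}})\Big)_{a,u}\in\mathbb C^{D^2},\qquad Z_{a,u}=S_0A_{\pi_{a,u}}S_i .$$
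By (1) and accuracy, $\kappa_i(Z_{a,u})=e_{a,u}+O(\delta)$. There are $D^2$ such matrices, so they form a basis of $\mathbb C^{D\times D}$. Hence $\kappa_i$, $S_0$ and $S_i$ are invertible. The coefficient vector of any $Z$ in this basis is $(I+O(\delta))\kappa_i(Z)$.

We next construct exact rank-one projections. Again by (1),
$$\kappa_i(M_0^sS_0^{-1}Z_{a,u})=\mathbf 1[s=a]\,e_{a,u}+O(\delta).$$
In the coordinates $\kappa_i$, left multiplication by $M_0^sS_0^{-1}$ is therefore $\Pi_s+O(\delta)$. Here $\Pi_s$ is the orthogonal projection onto the $D$ coordinates with source $s$. Define
$$E_s=\frac1{2\pi\mathrm i}\oint_{|\lambda-1|=1/2}(\lambda I-M_0^sS_0^{-1})^{-1}\,d\lambda .$$
Left multiplication by $E_s$ is the same integral for the multiplication operator. By the resolvent identity it equals $\Pi_s+O(\delta)$. It is idempotent, so its rank is $D$. Its rank is also $D\operatorname{rank}(E_s)$, so $E_s$ has rank one. Note that $E_s$ does not depend on $i$.

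The same argument for right multiplication by $S_i^{-1}M_i^u$ gives a rank-one spectral projection $F_{i,u}$. Right multiplication by $F_{i,u}$ equals $\Pi'_u+O(\delta)$, where $\Pi'_u$ projects onto the coordinates with lane $u$.

Choose unit vectors such that $\xi_a$ spans the range of $E_a$ and $\zeta_{i,u}^\top$ spans the row space of $F_{i,u}$. The matrix $\xi_a\zeta_{i,u}^\top$ is fixed by $Z\mapsto E_aZF_{i,u}$, and this map equals $\Pi_a\Pi'_u+O(\delta)$. Fix one source $a$ of each color $c$, and put $N_i(c,u)=\|\kappa_i(\xi_a\zeta_{i,u}^\top)\|$. Then, for some $|\theta|=1$,
$$\kappa_i(\xi_a\zeta_{i,u}^\top)=N_i(c,u)\big(\theta e_{a,u}+O(\delta)\big).\tag{4}$$

For a passage $w$ from $u$ to $v$, define $\tau(w)$ by
$$\zeta_{i,u}^\top A_wS_{i'}F_{i',v}=\tau(w)\,\zeta_{i',v}^\top .\tag{5}$$
Every chosen prefix has weight $1$. Accuracy of station $i'$ therefore gives, for each basis matrix of station $i$,
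$$\kappa_{i'}(Z_{a',u'}A_wS_{i'})=\mathbf 1[u'=u]\,W^{\chi(a')}(w)\,e_{a',v}+O(\delta).$$
Each coordinate here involves only $D^3$ entries of $\psi$, so the error does not grow with the length of $w$. Expand $\xi_a\zeta_{i,u}^\top$ using (4), multiply on the right by $A_wS_{i'}F_{i',v}$, and take the norm of its image under $\kappa_{i'}$. This proves (a).

Write $F_{i+1,v}=\vartheta_v\zeta_{i+1,v}^\top$. Then
$$\tau(uff'v)=(\zeta_{i,u}^\top A_{uf})(A_{f'v}S_{i+1}\vartheta_v).$$
This factors through $\mathbb C^D$, which proves (b).

For (c), each $F_{i,u}$ belongs to a simple eigenvalue $\lambda$ of $S_i^{-1}M_i^u$. Up to scale, its left and right eigenvectors are a nonzero row and a nonzero column of the adjugate of $\lambda I-S_i^{-1}M_i^u$. Substitute these in the last display.

For (d), the definition of $\kappa_i$ gives $N_i(c,u)=O(\eta^{-1}\max\|A_{\sigma_{a',u'}}\|)$. The basis expansion gives
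$$1=\|\xi_a\zeta_{i,u}^\top\|=O\big(N_i(c,u)\max\|Z_{a',u'}\|\big).$$
The matrices $A_\sigma$ and $Z$ use complementary sets of sites, and (d) follows. ∎

#### 5.1.3 Proof of Lemma 4.3

Let $\tau_{00}$ be the block of the $D-k$ non-spare lanes with flags $0$. Let $\tau_{11}$ be the block with rows $(h_c,1)$ and columns $(1,v_l)$, and let $\tau_{01},\tau_{10}$ be the mixed blocks.

Fix a color $c$. Divide the rows of lane $u$ by $N_i(c,u)$, and multiply the columns of lane $v$ by $N_{i+1}(c,v)$. Order the lanes with $h_c$ first and $h_{c+1}$ last. By Lemma 4.2(a), the scaled $\tau_{00}$ is within $O(\delta)$ of a bounded triangular matrix with diagonal moduli at least $1/D$. Its inverse thus has norm $O(1)$. The scaled mixed blocks are $O(\delta)$, because their flags disagree.

The Schur complement $H=\tau_{11}-\tau_{10}\tau_{00}^{-1}\tau_{01}$ has rank at most $D-(D-k)=k$. In the scaling for color $c$, it differs from $\tau_{11}$ by $O(\delta)$. Applying Lemma 4.2(a) to row $c$ completes the proof. ∎

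#### 5.1.4 Proof of Lemma 4.4

In the real projective plane, take the frame consisting of $(0,0)$, $(1,1)$ and the points at infinity of the two axes. Include the six lines joining these points, and the point $(2^{1/P},0)$.

Using joins of distinct points and meets of distinct lines, we can draw parallels and transfer coordinates between the axes through the diagonal. The line through $(0,0)$ and $(1,\beta)$ meets $x=\alpha$ at height $\alpha\beta$. The parallel to the diagonal through $(0,1)$ meets $x=1$ at height $2$. By repeated squaring, $O(\log P)$ steps construct $((2^{1/P})^P,0)$ and $(2,0)$, which coincide.

Prepend one generic line and one generic point. Let $G$ be the matrix of inner products between the homogeneous coordinates of all the lines and points.

A matrix of rank at most $3$ with the same zero pattern factors into lines and points with the same incidences. Distinct points of the construction remain distinct, because one of two lines through the first misses the second. The same holds for lines. The frame remains in general position, so we may take it to be standard. Every join and meet is then preserved, and the image $(\theta,0)$ of $(2^{1/P},0)$ satisfies $\theta^P=2$. ∎

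### 5.2 Proofs of results in Section 3

#### 5.2.1 Proof of Theorem 3.1

*The diagram.* Choose a prime $P$ with $D<P<2D$. Take $G$ from Lemma 4.4, scaled to have entries in $[-1,1]$. Index its rows by the colors $0,3,4,\dots,q-1$ and its columns by $l\ge1$.

We use memory lanes $z,z_0$, work lanes $o,R,R',g_1,g_2$, three spare lanes, and the markers $v_l$. With the anchors this makes $O(\log D)$ lanes, which is at most $D$ for $D\ge D_0$. Any remaining lanes are work lanes at the origin.

Let $L=4m+2$ with $m=\Theta(n)$, and divide stations $2,\dots,L-1$ into $m$ blocks of four. Release all work lanes in the layers outside the blocks. In block $j$, put $X=2^{m-j}$ and draw the lanes as follows.

- The lanes $z_0$, $o$ and the spare lanes are at the origin.
- The lane $z$ is at $(2X,0)$ at the first station and at $(X,0)$ at the other three.
- The lanes $R=(X,0)$, $R'=(2X,0)$ and the helpers are placed as in an adder for $R+R=R'$.
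- The marker $v_l$ has coordinate $X$ at color $1$ and at every color $c\ge3$ with $G_{cl}=0$. Its other coordinates are zero.

The memory lanes do not move outside the blocks, and the work lanes are at the origin at stations $1$ and $L$. The three layers of a block contain, in order:

1. the adder for $R+R=R'$ and the edges $z\to R'$ and $z_0\to o$;
2. the edge $z\to R$ and, for every $l$, the edges $v_l\to o$, $o\to v_l$ and $v_l\to R$;
3. a narrow layer of width $3$ with matrix $G$.

Colors are determined by the drawing. In particular, the loop of $z$ lacks color $1$ in the first layer of each block and otherwise has all colors. The drawing is admissible because $G_{cl}t^{p(v_l)_c}=G_{cl}$.

By Lemma 4.1, we can choose a real ring $\psi^\star$ within distance $\epsilon_0$ of $\phi$. Let $\psi=\Psi(A)$ be within $\epsilon_0$ of $\psi^\star$. After rescaling one core at station $0$, we have $\|\psi-\phi\|\le\gamma$ with $\gamma=O(\epsilon_0)$. This rescaling affects neither $\operatorname{cond}(A)$ nor the entries whose precision we bound below.

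*Most stations are accurate.* Take $\gamma\le\delta$. An inaccurate station $i$ then has a word with error greater than $\delta\eta$ that ends in a non-resident suffix $\sigma_{a,u}$. This word determines $i$: it is the last of stations $1,\dots,L$ whose third letter is not an anchor. Hence at most $\gamma^2/(\delta\eta)^2$ stations are inaccurate. For small constant $\epsilon_0$, this is at most $m/2$. So at least $m/2$ blocks are *good*, meaning that all four stations are accurate.

*Exponential growth.* At accurate stations put $X_i=\hat x_i(z)-\hat x_i(z_0)$. If a good block starts at station $i$, then (2) and (3) give
$$X_i=2X_{i+1}+O(1),\qquad X_{i+1}\ge\Gamma-O(1).$$
For any accurate stations $i<i'$, the path staying in $z$ has color $0$, and the path staying in $z_0$ has all colors. Both have weight $1$. Thus (2) gives $X_i\ge X_{i'}-2$, however many inaccurate stations lie between them.

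For large $\Gamma$, the value $X_{i+1}$ in each good block is therefore at least $3/2$ times its value in the next good block. Let $Y$ be this value in the first good block. Then
$$Y\ge(3/2)^{m/2-1}.$$
Since $e^Y$ is a product of two ratios covered by Lemma 4.2(d), part 1 follows.

*An approximate incidence pattern.* Work in the first good block, where $\operatorname{val}(R)=Y+O(1)$. The edge $v_l\to o$ has the colors at which $p(v_l)$ is zero, including color $0$. The edge $o\to v_l$ has all the other colors, including color $1$. The edge $v_l\to R$ has both colors $0$ and $1$. By (2), at the last station of the block there are numbers $s_l$ with
$$\hat p(v_l)_c=\hat p(o)_c+s_l+Y\,\mathbf 1[G_{cl}=0]+O(1)$$
for every row $c$ of $G$.

Take $H$ from Lemma 4.3 and put $H'_{cl}=H_{cl}H_{01}/(H_{c1}H_{0l})$. This normalization removes all row and column factors, so
$$\operatorname{rank}H'\le3,\qquad |H'_{cl}|=\begin{cases}\Theta(1),&G_{cl}\ne0,\\ O(e^{-Y}),&G_{cl}=0.\end{cases}\tag{6}$$
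By Lemma 4.2(c), $H'$ is one of finitely many fixed rational functions of $O(1)$ core entries and $2D$ eigenvalues.

*Precision.* We show that (6) forces $b=\Omega(Y)$, which proves part 2. Otherwise there is a sequence of examples with $Y_\nu/b_\nu\to\infty$. We may assume they all use the same formulas.

Fix a nonprincipal ultrafilter. Work in the field of complex sequences modulo this ultrafilter, and interpret all bounds along it. The set
$$\mathcal O=\{w:|w_\nu|\le e^{O(b_\nu)}\}$$
is a valuation ring. Its maximal ideal $\mathfrak m$ consists of the sequences bounded by $e^{-Cb_\nu}$ for every constant $C$.

Let $\mathbb F_0\subset\mathcal O$ be the field of sequences in $\mathbb Q(\mathrm i)$ with $O(b_\nu)$ bits. Let $\mathbb F_1$ be generated over $\mathbb F_0$ by all sequences $2^{e_\nu}$ with integer exponents. It contains the local core entries.

The residue field of $\mathbb F_1$ is $\mathbb F_0$. To see this, consider a nonzero finite sum $\sum_j\alpha_j2^{e_j}$ with $\alpha_j\in\mathbb F_0$. Merge terms whose exponents differ by $O(b_\nu)$, and discard zero terms. The remaining terms have distinct valuations, so the sum has the form $\alpha2^e(1+\mu)$ with $\alpha\in\mathbb F_0\setminus\{0\}$ and $\mu\in\mathfrak m$. Quotients of such sums have the same form. Such an element is a unit of $\mathcal O$ only if $|e_\nu|=O(b_\nu)$, and then $\alpha2^e\in\mathbb F_0$.

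Now adjoin the $2D$ eigenvalues one at a time. Each extension has degree at most $D$, and hence so does the corresponding extension of residue fields. Let $\mathbb K$ be the final residue field. Then $[\mathbb K:\mathbb F_0]$ is a product of integers at most $D$, and so it is not divisible by $P$.

By (6), $H'$ reduces to a matrix over $\mathbb K$ of rank at most $3$ with exactly the zero pattern of $G$. Lemma 4.4 gives a root of $x^P-2$ in $\mathbb K$. Since $P$ is odd, this polynomial is irreducible over $\mathbb Q(\mathrm i)$. It is therefore irreducible over $\mathbb F_0$, because a factorization would hold at some index $\nu$. Thus $P$ divides $[\mathbb K:\mathbb F_0]$, a contradiction. ∎

#### 5.2.2 Proof of Proposition 3.3

We may assume that $\epsilon$ is a power of two. Normalize the ring and write it as a train of rank at most $D^2$ with orthogonal cores. Rounding gives a train $\phi$ within Euclidean distance $\epsilon/4$, with $O(\log(n/\epsilon))$ bits per entry.

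Consider the feasible condition $\|\Psi(A)-\phi\|\le\epsilon/4$. Introduce variables for the partial contractions that compute $\|\Psi(A)\|^2$, $\langle\phi,\Psi(A)\rangle$ and $\|\phi\|^2$. The condition becomes a system of $O(n)$ polynomial constraints of degree at most $3$ in $O(n)$ real variables.

Any feasible system of this size with $B$-bit integer coefficients has a solution of norm at most $\rho=\exp(B\,2^{O(n)})$ (Basu and Roy, 2010). Rounding its cores to within $\epsilon(C\rho)^{-n}$, for a large constant $C$, changes the tensor by at most $\epsilon/2$. ∎

#### 5.2.3 Proof of Theorem 3.4

We reduce from Subset Sum: given positive integers $d_1,\dots,d_r,B$, decide whether some subset of the $d_j$ sums to $B$. Equivalently, with $B'=B+\sum_jd_j$, we seek $\theta_j\in\{1,2\}$ such that $\sum_jd_j\theta_j=B'$.

*The diagram.* Take $q=3$ and no memory lanes. Besides the anchors we use $o$, two helpers, two spare lanes, three markers and nine reusable registers. Any remaining lanes stay at the origin.

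To *test* $R_1+R_2=R_3$, release the helpers in one layer and place an adder in the next. To *compute* a sum, release $R_3$ along with the helpers. Between an idle first and last layer, the diagram runs the following program.

1. Starting from one register, double $M$ times and call the result $U$. Compute $2U$ and $3U$. Initialize an accumulator to $U+U$.
2. For each $j=1,\dots,r$:
   - Release two registers $\alpha,\beta$ and the markers.
   - Test $\alpha+\beta=3U$, $U+2U=3U$ and $2U+U=3U$, with markers $v_0,v_1,v_2$ respectively.
   - Apply a narrow layer of width $2$ with the $3\times3$ all-ones matrix.
   - Compute $d_j\alpha$ by binary doubling and addition, and add it to the accumulator.
3. Compute $B'U$ and test that $B'U+2U$ equals the accumulator.

Let $m$ be the number of layers after the initial doublings, and take $M=Cm$ for a large constant $C$. Then $n=\Theta(L)$ is polynomial in the input length.

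The tensor $\phi$ is computed by a weighted automaton that remembers the source, the current lane and one flag. So it is an explicit rational train of rank at most $2D^2$.

*Completeness.* Given a solution, start at the value $1$ and choose $\alpha=\theta_jU$ and $\beta=(3-\theta_j)U$. The marker $v_0$ then coincides with $v_{\theta_j}$, so the matrix $(t^{p(v_l)_c})$ has two equal columns. The drawing is admissible, and Lemma 4.1 shows that the infimum is zero.

*Soundness.* Suppose $\operatorname{dist}(\phi,\Psi(A))\le c_1/\sqrt n$. For small $c_1$, after rescaling we have $\|\Psi(A)-\phi\|\le\delta\eta$, so all of stations $2,\dots,L-1$ are accurate. By (3), the value $\hat U$ produced by the doublings is at least $(3/2)^M$.

Consider iteration $j$. The three tests show that $\hat x(v_l)+\hat y(v_l)$ is independent of $l$, up to $O(1)$. Lemma 4.3 gives a singular $3\times3$ matrix $H$. Apart from a common positive factor, the six terms of its determinant have moduli
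$$\exp\big(\hat x(v_l)-\hat x(v_{l'})+O(1)\big),\qquad l\ne l'.$$
If the three values $\hat x(v_l)$ were separated by a sufficiently large constant, one term would exceed the sum of the other five. So two of these values differ by $O(1)$.

Now $\operatorname{val}(v_1)=\hat U+O(m)$ and $\operatorname{val}(v_2)=2\hat U+O(m)$. Therefore
$$\operatorname{val}(\alpha)=\theta_j\hat U+O(m)\quad\text{for some }\theta_j\in\{1,2\}.$$
Each layer at most doubles the largest register error and adds $O(1)$. The final test consequently gives
$$\Big|\sum_jd_j\theta_j-B'\Big|\,\hat U=O(m2^m).$$
For large $C$, the integer inside the absolute value must vanish. This proves part 1.

*Reduction to learning.* First we show that the $\theta_j$ can be read from the cores. In the $j$th narrow layer, apply Lemma 4.2(a) to the entry edges. It gives
$$\rho_l:=\frac{|\tau(h_0\,00\,v_l)|}{|\tau(h_1\,00\,v_l)|}=\rho\,e^{\hat x(v_l)+O(1)},$$
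where $\rho$ does not depend on $l$. Hence $\theta_j$ is the index $l\in\{1,2\}$ that minimizes $\max(\rho_0/\rho_l,\rho_l/\rho_0)$.

By Lemma 4.2(c), this is a fixed semialgebraic condition on $O(1)$ core entries. By the Tarski–Seidenberg theorem, it is determined by the signs of a fixed list of integer polynomials. It can therefore be evaluated in polynomial time in any readable format.

Suppose a learner as in part 2 exists. The state of an explicit constant-rank train can be prepared in quantum polynomial time, up to exponentially small error (Schön et al., 2005). Run the learner on copies of $\phi/\|\phi\|$ with accuracy $c_1/(2\sqrt n)$, stopping at its time bound. Decode the $\theta_j$, and accept only if $\sum_jd_j\theta_j=B'$.

A negative instance is never accepted. For a positive instance, there are rings arbitrarily close to $\phi$, so the learner succeeds with probability at least $2/3-o(1)$. Soundness then shows that the decoded vector is a solution. Thus $\mathrm{NP}\subseteq\mathrm{BQP}$. ∎
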